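\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{discussion}[theorem]{Discussion}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\USA}{\mathit{USA}_b}
\newcommand{\1}{\mathbf{1}}
\newcommand{\oO}{\overline{\Omega}}
\newcommand{\og}{\overline{\gamma}}

\begin{document}

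\title[Convex expectations without compactness]{A Representation Theorem for Convex Expectations on Path Space without Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Criens and Kupper identified time consistent convex expectations on path space with penalty functions that satisfy a cocycle identity. Their theorem assumes continuity from above, which forces compact sublevel sets, and Borel measurability on continuous functions. We establish a one-to-one correspondence without these assumptions. It covers exactly the time consistent value functions of lower semianalytic costs. On the primal side, continuity from above is required only along the branches of a Souslin scheme. On the dual side, convexity and compactness give way to Jensen's inequality and lower semicontinuity in total variation. As consequences, we obtain a converse to the dynamic programming principle for analytic families of measures and a correspondence with convex semigroups. A counterexample shows that no axiom imposed separately at each time and path can describe this class.

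\smallskip\noindent
\emph{Key words:} Convex expectation, penalty function, cocycle property, analytic set, dynamic programming

\smallskip\noindent
\emph{AMS 2020 Subject Classification:} Primary 60G65; 93E20; Secondary 28A05; 46N10
\end{abstract}

\maketitle

\section{Introduction}

Given a nonempty bounded Borel set $\Theta\subset\R_+$, consider the upper expectation
\[
\cE^\Theta(\varphi)=\sup_P\int\varphi\,dP,
\]
where $P$ runs through the laws of continuous martingales $X$ with $X_0=0$ and $d\langle X\rangle_t=a_t\,dt$, $a_t\in\Theta$. The associated equation
\[
\partial_tu=\sup_{a\in\Theta}\frac a2\,\partial_x^2u
\]
sees only the closed convex hull of $\Theta$, but the expectation sees more. The sets $\{1,2\}$, $[1,2)$ and $[1,2]$ give three expectations that agree on continuous functions and differ on Borel functions. All three have time consistent conditional versions, by the work of Nutz and van Handel \cite{NvH}.

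Criens and Kupper \cite[Theorem~2.6]{CK} proved that time consistent convex expectations on a path space $\Omega$ correspond to penalty functions $\alpha$ through
\begin{equation}\label{eq:intro}
\cE_t(\varphi)(\omega)=\sup_P\Big(\int\varphi\,dP-\alpha(t,\omega,P)\Big).
\end{equation}
They assume that $\cE_t$ is continuous from above on continuous functions, which amounts to weak compactness of the sublevel sets of $\alpha$, and that $\cE_t$ maps continuous functions to Borel functions. As they point out in \cite[Section~2.3]{CK}, only the last of the three examples is covered. Dynamic programming, in contrast, needs no regularity beyond analytic measurability \cite{ET,NvH}. The aim of this paper is to prove the correspondence in that generality.

\smallskip
Our \emph{main result}, Theorem~\ref{thm:main}, states that the following three classes coincide:
\begin{itemize}
\item time consistent convex expectations that are continuous from below, and continuous from above along the branches of a Souslin scheme, which we call a \emph{web};
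\item time consistent maps of the form \eqref{eq:intro} with an arbitrary normalized, non-anticipative, lower semianalytic cost $\gamma$ in place of $\alpha$;
\item maps of the form \eqref{eq:intro} where $\alpha$ is such a cost that satisfies Jensen's inequality, is lower semicontinuous in total variation, and obeys
\begin{equation}\label{eq:intrococycle}
\alpha(t,\omega,P)=\inf\big\{\alpha(t,\omega,Q)\colon Q=P\text{ on }\cF_s\big\}+\int\alpha\big(s,X,P(\,\cdot\mid\cF_s)\big)\,dP,\qquad t<s.
\end{equation}
\end{itemize}
The function $\alpha$ is unique and is obtained from any $\gamma$ by an explicit formula. The expectations of \cite{CK} have a constant web.

The main difficulty is to derive \eqref{eq:intrococycle} from time consistency. Under compactness, $\alpha$ is a supremum over countably many continuous test functions, so nearly optimal test functions can be chosen measurably in $\omega$. Without compactness, continuous functions no longer determine $\alpha$, and this argument is unavailable. We avoid selecting test functions altogether. Instead, we show that the integral in \eqref{eq:intrococycle} inherits Jensen's inequality and lower semicontinuity on each set of measures with a fixed past, and we then apply a static duality theorem to it.

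\smallskip
The theorem has several \emph{consequences}. First, it gives a converse to the dynamic programming principle. The upper expectation of an analytic family of measures is time consistent if and only if the total variation closure of its mixtures is stable under conditioning and pasting (Theorem~\ref{thm:sublinear}). Second, it sharpens \cite{CK} in the compact case. The Borel measurability axiom can be deleted, and neither \eqref{eq:intrococycle} nor the sublinear theorem requires the absence of fixed times of discontinuity. Third, the correspondence with homogeneous semigroups carries over (Corollary~\ref{cor:semigroup}).

The web axiom involves all pairs $(t,\omega)$ at once, whereas continuity from above can be checked for each pair separately. Theorem~\ref{thm:counter} shows that this difference is unavoidable.

\smallskip
We turn to the \emph{related literature}. The closest results are \cite[Theorems~2.6 and~3.4]{CK} and Bartl's conditional theorems \cite[Theorems~2.6 and~2.11]{Bartl}, on which they are built. The subsequent papers \cite{CHK,PCP} treat expectations that preserve only positive constants and sublinear sub-Markov semigroups, respectively, and both retain compactness. Under a reference measure, the characterization of time consistency by stability or by a cocycle identity is classical \cite{BN,Delbaen,FP}; see \cite{BNK} for a version on spaces defined by a capacity.

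Our static duality theorem, Proposition~\ref{prop:saturation}, is a penalized form of a known result on the saturation of analytic gambling houses. That result is due to Dellacherie and Meyer \cite[Chapter~XI]{DM} and goes back to separation theorems of Mokobodzki; see also \cite{MS,Talagrand}. We include a proof, whose method is known as well and was recently used by Preiss \cite{Preiss}. The passage from a web to a representation adapts the proof of Choquet's capacitability theorem \cite{BCK,Choquet}, and the word web is borrowed from De Wilde \cite{DW}.

\smallskip
Section~\ref{sec:main} contains the main theorem and its proof. Section~\ref{sec:sublinear} treats sublinear expectations and volatility uncertainty. Section~\ref{sec:counter} presents the counterexample, and Section~\ref{sec:related} discusses the scope of the results. A measurability lemma is proved in the appendix.

\section{Souslin convex expectations, penalty functions and semigroups}\label{sec:main}

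After fixing notation, we state the main theorem and deduce it from three propositions. These are proved, independently of the theorem, in Subsections~\ref{sec:web}--\ref{sec:tower}.

\subsection{The path space}
As in \cite{CK}, let $\Omega$ be $D(\R;E)$ or $C(\R;E)$ for a Polish space $E$. With the Skorokhod topology, $\Omega$ is Polish, and its Borel $\sigma$-field $\cF$ is generated by the coordinate process $X$. The maps
\[
\pi_t\omega:=\omega(\,\cdot\wedge t),\qquad \theta_t\omega:=\omega(\,\cdot+t)
\]
are jointly Borel in $(t,\omega)$. Put $\cF_t:=\sigma(\pi_t)$ and $[\omega]_t:=\{\eta\in\Omega\colon\pi_t\eta=\pi_t\omega\}$.

An extended real function $f$ on a Polish space is \emph{upper semianalytic} if all sets $\{f>c\}$ are analytic, and \emph{lower semianalytic} if $-f$ is upper semianalytic. We use the following facts from \cite[Lemma~7.30 and Propositions~7.47, 7.48, 7.50]{BS}, where all spaces are Polish.
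\begin{itemize}
\item Upper semianalytic functions are universally measurable. They are stable under countable suprema and infima, well-defined sums, and precomposition with Borel maps.
\item If $f(y,z)$ is upper semianalytic, so is $\sup_zf(y,z)$. If this supremum is finite for all $y$, then for each $\varepsilon>0$ there is a universally measurable $\varepsilon$-maximizer.
\item If $f(y,z)$ is upper semianalytic and bounded above and $q$ is a Borel stochastic kernel, then $\int f(y,z)\,q(y,dz)$ is upper semianalytic.
\end{itemize}
We write $C_b\subset B_b\subset\USA$ for the bounded continuous, Borel and upper semianalytic functions on~$\Omega$.

For a Polish space $Y$, let $\fP(Y)$ be the Polish space of Borel probability measures with the weak topology, and let $\fP:=\fP(\Omega)$. We write $P[\varphi]:=\int\varphi\,dP$ and
\[
\|P-Q\|:=\sup\{P[\varphi]-Q[\varphi]\colon\varphi\in B_b,\ |\varphi|\le1\}.
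\]
Continuous functions suffice in this supremum, so the total variation distance is weakly lower semicontinuous. The \emph{barycenter} of $m\in\fP(\fP)$ is $b(m):=\int Q\,m(dQ)$. The map $b$ is continuous, and $b(m)[\varphi]=\int Q[\varphi]\,m(dQ)$ for $\varphi\in\USA$.

Let $\cN:=\N^\N$, where $\N=\{1,2,\dots\}$. Every nonempty analytic set is a continuous image of $\cN$. The set of finite sequences is $\N^{<\N}$, the sequence $u$ followed by $k$ is $uk$, and $\sigma|n:=(\sigma_1,\dots,\sigma_n)$. For $v\in\N^n$ and $\rho\in\cN$, set
\[
\cN_v:=\{x\in\cN\colon x_i\le v_i\text{ for }i\le n\},\qquad K_\rho:=\bigcap_n\cN_{\rho|n}.
\]
Then $\cN_{vk}\uparrow\cN_v$ as $k\to\infty$, the set $K_\rho$ is compact, and
\begin{equation}\label{eq:baire}
\text{every open set containing $K_\rho$ contains $\cN_{\rho|n}$ for all large $n$.}
\end{equation}
Indeed, by a diagonal argument, any sequence $x^n\in\cN_{\rho|n}$ has a cluster point in $K_\rho$.

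Finally, let $\tau$ be a real-valued $(\cF_t)$-stopping time. Put $\pi_\tau\omega:=\pi_{\tau(\omega)}\omega$ and $\cF_\tau:=\sigma(\pi_\tau)$, which is the usual $\sigma$-field by Galmarino's test. Since $\{\tau=t\}\in\cF_t$, both $\tau$ and $\pi_\tau$ are constant on $[\omega]_{\tau(\omega)}$. In particular, $\tau\circ\pi_\tau=\tau$ and $\pi_\tau\circ\pi_\tau=\pi_\tau$. We call a map $\psi$ on $\Omega$ \emph{$\tau$-invariant} if $\psi=\psi\circ\pi_\tau$. The integral of a universally measurable $\tau$-invariant function depends only on the restriction of the measure to $\cF_\tau$.

Applying \cite[Proposition~7.27]{BS} to the law of $(\pi_\tau,X)$ under $Q$ gives a Borel map
\[
\kappa_\tau\colon\fP\times\Omega\to\fP
\]
such that $\kappa_\tau(Q,\cdot)$ is a $\tau$-invariant version of $Q(\,\cdot\mid\cF_\tau)$ for every $Q$. For an $\cF_\tau$-measurable kernel $R$, we set $P\otimes_\tau R:=\int R_\eta\,P(d\eta)$. If $R_\eta([\eta]_{\tau(\eta)})=1$ for $P$-a.e.\ $\eta$, this measure agrees with $P$ on $\cF_\tau$, and $R$ is its conditional distribution given $\cF_\tau$.

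\subsection{Convex expectations and penalty functions}
A \emph{convex functional} is a map $\Phi\colon\USA\to[-\infty,\infty)$ that is increasing, convex, continuous from below, and satisfies $\Phi(\varphi+c)=\Phi(\varphi)+c$ for $c\in\R$. Continuity from below means that $\Phi(\varphi_n)\uparrow\Phi(\varphi)$ whenever $\varphi_n\uparrow\varphi$ in $\USA$. We say that $\Phi$ is \emph{continuous from above} if $\Phi(\varphi_n)\downarrow\Phi(\varphi)$ whenever $\varphi_n\in C_b$ decrease to a bounded function~$\varphi$. The next definition weakens this last property.

\begin{definition}\label{def:web}
Let $Z$ be a Polish space and $(\Phi_z)_{z\in Z}$ a family of maps $\USA\to\R$. A \emph{web} for this family consists of convex functionals $\Phi^u_z$, $u\in\N^{<\N}$, $z\in Z$, such that:
\begin{enumerate}
\item[(W1)] $\Phi^\varnothing_z=\Phi_z$ and $\Phi^u_z=\sup_k\Phi^{uk}_z$ for all $u$ and $z$.
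\item[(W2)] $z\mapsto\Phi^u_z(\varphi)$ is upper semianalytic for all $u$ and $\varphi\in C_b$.
\item[(W3)] If $\varphi_n\in C_b$ decrease to a bounded function $\varphi$, then $\inf_n\Phi_z^{\sigma|n}(\varphi_n)\le\Phi_z(\varphi)$ for all $\sigma\in\cN$ and $z\in Z$.
\end{enumerate}
\end{definition}

\begin{definition}\label{def:exp}
A \emph{Souslin convex expectation} $\cE$ assigns to every $\varphi\in\USA$ a bounded upper semianalytic function $(t,\omega)\mapsto\cE_t(\varphi)(\omega)$ on $\R\times\Omega$ such that:
\begin{enumerate}
\item[(C1)] $\cE_t(\varphi)$ is $t$-invariant.
\item[(C2)] $\cE_t(\varphi)=\varphi$ if $\varphi$ is $t$-invariant.
\item[(C3)] Each $\cE_t(\cdot)(\omega)$ is increasing and convex.
\item[(C4)] Each $\cE_t(\cdot)(\omega)$ is continuous from below.
\item[(C5)] $\cE_t\circ\cE_s=\cE_t$ for $t<s$.
\item[(C6)] The family $(\cE_t(\cdot)(\omega))_{(t,\omega)\in\R\times\Omega}$ has a web.
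\end{enumerate}
\end{definition}

\begin{discussion}\label{dis:primal}
(a) By (C2)--(C4), each $\Phi=\cE_t(\cdot)(\omega)$ is a convex functional. Indeed, convexity gives $\Phi(\varphi+c)\le\lambda\Phi(\varphi/\lambda)+c$ for $\lambda\in(0,1)$. The convex function $a\mapsto\Phi(a\varphi)$ is continuous on $(0,\infty)$, so $\Phi(\varphi+c)\le\Phi(\varphi)+c$. Applying this to $\varphi+c$ and $-c$ gives equality.

(b) The convex expectations of \cite[Definition~2.1]{CK} are the maps with (C1)--(C5) that are continuous from above and satisfy axiom (E5) of that paper, namely that $\cE_t(\varphi)$ is Borel for $\varphi\in C_b$. They satisfy (C6) with the constant web $\Phi^u_{(t,\omega)}:=\cE_t(\cdot)(\omega)$.
\end{discussion}

We now introduce the dual objects. A lower semianalytic function $\gamma\colon\fP\to[0,\infty]$ is called \emph{saturated} if it is lower semicontinuous in total variation and
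\begin{equation}\label{eq:jensen}
\gamma(b(m))\le\int\gamma\,dm\quad\text{for all }m\in\fP(\fP).
\end{equation}
The \emph{saturation} of an arbitrary lower semianalytic $\gamma\colon\fP\to[0,\infty]$ is
\begin{equation}\label{eq:saturation}
\og(P):=\sup_{N\in\N}\ \inf_{m\in\fP(\fP)}\Big(\int\gamma\,dm+N\|P-b(m)\|\Big).
\end{equation}
For functions of $(t,\omega,P)$, both notions refer to the last variable.

\begin{definition}\label{def:penalty}
A \emph{cost function} is a map $\alpha\colon\R\times\Omega\times\fP\to[0,\infty]$ such that:
\begin{enumerate}
\item[(D1)] $\alpha$ is lower semianalytic and $\alpha(t,\omega,P)=\alpha(t,\pi_t\omega,P)$.
\item[(D2)] $\inf_P\alpha(t,\omega,P)=0$ for all $(t,\omega)$.
\item[(D3)] $\alpha(t,\omega,P)<\infty$ implies $P([\omega]_t)=1$.
\end{enumerate}
It is a \emph{Souslin penalty function} if, in addition:
\begin{enumerate}
\item[(D4)] $\alpha$ is saturated.
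\item[(D5)] For all $(t,\omega,P)$ and all constant times $\tau>t$,
\begin{equation}\label{eq:cocycle}
\alpha(t,\omega,P)=\inf\big\{\alpha(t,\omega,Q)\colon Q=P\text{ on }\cF_\tau\big\}+P\big[\alpha(\tau,X,\kappa_\tau(P,X))\big].
\end{equation}
\end{enumerate}
The \emph{value function} of a cost function $\gamma$ is
\[
\cE^\gamma_t(\varphi)(\omega):=\sup_{P\in\fP}\big(P[\varphi]-\gamma(t,\omega,P)\big),\qquad\varphi\in\USA.
\]
\end{definition}

\begin{discussion}\label{dis:dual}
(a) For every cost function $\gamma$, the function $\cE^\gamma(\varphi)$ is bounded and upper semianalytic, and (C1)--(C4) hold. This follows from the facts recalled above and monotone convergence.

(b) A convex function $\fP\to[0,\infty]$ with weakly compact sublevel sets is saturated. By the Fenchel--Moreau theorem, it is a supremum of maps $P\mapsto P[f]-c$ with $f\in C_b$.

(c) Control problems are often posed on an enlarged space that also carries the control. Suppose the admissible rules have an analytic graph and a lower semianalytic cost. Then the infimum of the cost over all rules under which $X$ has law $P$ is lower semianalytic in $(t,\omega,P)$. Thus the measurability in (D1) needs no continuity of coefficients and no compactness of the action space.
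\end{discussion}

For a stopping time $\tau$, write $\cE_\tau(\varphi)(\omega):=\cE_{\tau(\omega)}(\varphi)(\omega)$. This is a $\tau$-invariant element of $\USA$. We can now state the main result.

\begin{theorem}\label{thm:main}
The following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $\cE$ is a Souslin convex expectation.
\item[\textup{(ii)}] $\cE=\cE^\gamma$ for a cost function $\gamma$, and the tower property \textup{(C5)} holds.
\item[\textup{(iii)}] $\cE=\cE^\alpha$ for a Souslin penalty function $\alpha$.
\end{enumerate}
In this case $\alpha$ is unique, and for every $\gamma$ as in \textup{(ii)},
\begin{equation}\label{eq:conjugate}
\alpha(t,\omega,P)=\sup_{\varphi\in B_b}\big(P[\varphi]-\cE_t(\varphi)(\omega)\big)=\og(t,\omega,P).
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item[\textup{(a)}] $\cE$ is homogeneous, that is, $\cE_t(\varphi)=\cE_0(\varphi\circ\theta_{-t})\circ\theta_t$ for all $t$ and $\varphi$, if and only if $\alpha(t,\omega,P)=\alpha(0,\theta_t\omega,P\circ\theta_t^{-1})$ for all $(t,\omega,P)$.
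\item[\textup{(b)}] For $B\in\cF$, we have $\cE_t(a\1_B)(\omega)=0$ for all $a>0$ if and only if $P(B)=0$ whenever $\alpha(t,\omega,P)<\infty$. For $B=\{X_s\ne X_{s-}\}$, this identifies the primal and dual notions of having no fixed times of discontinuity.
\item[\textup{(c)}] $\cE_t(\cdot)(\omega)$ is continuous from above if and only if $\alpha(t,\omega,\cdot)$ has weakly compact sublevel sets.
\item[\textup{(d)}] For a real-valued stopping time $\tau\ge t$, we have $\cE_t\circ\cE_\tau=\cE_t$ if and only if \eqref{eq:cocycle} holds for all $\omega$ and~$P$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii): By Proposition~\ref{prop:web}, $\cE$ is represented by a lower semianalytic function $\gamma_0\ge0$. By (C1), it is also represented by $\gamma(t,\omega,P):=\gamma_0(t,\pi_t\omega,P)$, which satisfies (D1). Property (D2) is the identity $\cE_t(0)=0$. Applying (C2) to $a\1_{\Omega\setminus[\omega]_t}$ gives
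\begin{equation}\label{eq:support}
a\,P(\Omega\setminus[\omega]_t)\le\gamma(t,\omega,P)\quad\text{for all }a>0,
\end{equation}
and (D3) follows.

(ii) $\Rightarrow$ (iii): Put $\alpha:=\og$. The expression minimized in \eqref{eq:saturation} is lower semianalytic in $(t,\omega,P,m)$, so $\alpha$ satisfies (D1). By Proposition~\ref{prop:saturation}, $\alpha$ is saturated, satisfies \eqref{eq:conjugate} and represents $\cE$. Now (D2) follows from $\cE_t(0)=0$, and (D3) follows as in \eqref{eq:support}. Proposition~\ref{prop:tower} turns (C5) into (D5).

(iii) $\Rightarrow$ (i): Properties (C1)--(C4) hold by Discussion~\ref{dis:dual}(a), property (C5) by Proposition~\ref{prop:tower}, and (C6) by Proposition~\ref{prop:web}.

\emph{Uniqueness:} By Proposition~\ref{prop:saturation}, every saturated cost function that represents $\cE$ equals the middle term of \eqref{eq:conjugate}.

\emph{The additional statements:} The maps $\varphi\mapsto\varphi\circ\theta_{-t}$ and $P\mapsto P\circ\theta_t^{-1}$ are bijections which together preserve $P[\varphi]$. Hence (a) follows from \eqref{eq:conjugate} in one direction and from $\cE=\cE^\alpha$ in the other. In (b), one direction follows from $aP(B)\le\alpha(t,\omega,P)+\cE_t(a\1_B)(\omega)$ and the other from (D2). Statement (d) is contained in Proposition~\ref{prop:tower}.

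For (c), fix $(t,\omega)$ and omit it from the notation. If $\cE$ is continuous from above, then by Remark~\ref{rem:constant} it is represented by a convex function with compact sublevel sets. This function is saturated and therefore equals $\alpha$. Conversely, suppose the sublevel sets of $\alpha$ are compact, and let $\varphi_n\in C_b$ decrease to a bounded $\varphi$. Choose $P_n$ with $P_n[\varphi_n]-\alpha(P_n)\ge\cE(\varphi_n)-1/n$. The sequence $\alpha(P_n)$ is bounded, so $(P_n)$ has a weak cluster point $P$. By weak lower semicontinuity, $P[\varphi_k]-\alpha(P)\ge\inf_n\cE(\varphi_n)$ for every $k$. Letting $k\to\infty$ gives $\cE(\varphi)\ge\inf_n\cE(\varphi_n)$.
\end{proof}

The theorem gives new information in the compact case as well.

\begin{corollary}\label{cor:compact}
The maps with \textup{(C1)--(C5)} that are continuous from above are in one-to-one correspondence with the cost functions that are convex in $P$, have weakly compact sublevel sets and satisfy \textup{(D5)}.
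\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main}, including (c), with Discussions~\ref{dis:primal}(b) and~\ref{dis:dual}(b).
\end{proof}

By Proposition~\ref{prop:tower}, (D5) is equivalent here to condition (P8) of \cite{CK}. Hence \cite[Theorem~2.6]{CK} remains true when the Borel axiom (E5) and its restatement (P7) are deleted. Adding them back recovers the original theorem.

\subsection{Representation via webs}\label{sec:web}
The first proposition characterizes the families of functionals that have a lower semianalytic cost. For a constant web, it reduces to the representation in \cite[Theorem~2.6]{Bartl}.

\begin{proposition}\label{prop:web}
Let $Z$ be Polish and let $\Phi_z\colon\USA\to\R$, $z\in Z$, satisfy $\Phi_z(0)=0$. This family has a web if and only if there is a lower semianalytic $\gamma\colon Z\times\fP\to[0,\infty]$ with
\begin{equation}\label{eq:static}
\Phi_z(\varphi)=\sup_{P\in\fP}\big(P[\varphi]-\gamma(z,P)\big),\qquad z\in Z,\ \varphi\in\USA.
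\end{equation}
\end{proposition}

\begin{proof}
Assume \eqref{eq:static}. The set $\{(z,P,c)\in Z\times\fP\times\R_+\colon\gamma(z,P)\le c\}$ is nonempty and analytic, so it is the range of a continuous map $x\mapsto(z_x,P_x,c_x)$ on $\cN$. Define
\[
\Phi^u_z(\varphi):=\sup\{P_x[\varphi]-c_x\colon x\text{ extends }u,\ z_x=z\}.
\]
These are convex functionals with (W1) and (W2). In the situation of (W3), suppose that $\Phi_z^{\sigma|n}(\varphi_n)>r$ for all $n$. Choose $x^n$ extending $\sigma|n$ with $z_{x^n}=z$ and $P_{x^n}[\varphi_n]-c_{x^n}>r$. Since $x^n\to\sigma$, we get $z_\sigma=z$ and $P_\sigma[\varphi_k]-c_\sigma\ge r$ for every $k$. Thus $\Phi_z(\varphi)\ge P_\sigma[\varphi]-c_\sigma\ge r$, which proves (W3).

Conversely, let a web be given. Embed $\Omega$ as a $G_\delta$ subset of a compact metric space $\oO$, and identify $\fP$ with the subspace $\{\mu\in\fP(\oO)\colon\mu(\Omega)=1\}$. Functions on $\oO$ are restricted to $\Omega$ when inserted into a functional. For $\sigma\in\cN$, $f\in C(\oO)$ and $\mu\in\fP(\oO)$, put
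\[
\Phi^\sigma_z(f):=\inf_n\Phi^{\sigma|n}_z(f),\qquad
\gamma^\sigma(z,\mu):=\sup_{f\in C(\oO)}\big(\mu[f]-\Phi^\sigma_z(f)\big).
\]
By (W1), the infimum is a decreasing limit. Hence $\Phi_z^\sigma$ is increasing and convex, and it commutes with the addition of constants. It is therefore either identically $-\infty$, or real-valued and $1$-Lipschitz. In both cases, the supremum may be taken over a fixed countable dense subset of $C(\oO)$. By (W2), $\gamma^\sigma(z,P)$ is lower semianalytic in $(\sigma,z,P)$, and consequently
\[
\gamma(z,P):=\inf_{\sigma\in\cN}\gamma^\sigma(z,P)
\]
is lower semianalytic. We prove \eqref{eq:static}, which also gives $\gamma\ge0$. Fix $z$ and omit it from the notation.

\emph{Step 1: If $\gamma^\sigma(\mu)<\infty$, then $\mu\in\fP$ and $\mu[\varphi]-\gamma^\sigma(\mu)\le\Phi(\varphi)$ for all $\varphi\in\USA$.}
Let $h$ be bounded and upper semicontinuous on $\oO$, and let $f_n\in C(\oO)$ decrease to $h$. Then $\mu[h]-\gamma^\sigma(\mu)\le\Phi^\sigma(f_n)\le\Phi^{\sigma|n}(f_n)$, so (W3) yields
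\begin{equation}\label{eq:usc}
\mu[h]-\gamma^\sigma(\mu)\le\Phi(h).
\end{equation}
Taking $h=a\1_K$ with $K\subset\oO\setminus\Omega$ compact and letting $a\to\infty$ shows that $\mu(K)=0$. Hence $\mu(\Omega)=1$. Given $\varphi\in\USA$, Lusin's theorem provides compact sets $K\subset\Omega$, of measure arbitrarily close to one, such that $\varphi|_K$ is continuous. The function equal to $\varphi$ on $K$ and to $-\|\varphi\|_\infty$ on $\oO\setminus K$ is upper semicontinuous and lies below $\varphi$ on $\Omega$. The claim now follows from \eqref{eq:usc}.

\emph{Step 2: If $\varphi\in\USA$ and $r<\Phi(\varphi)$, then $\mu[\varphi]-\gamma^\sigma(\mu)\ge r$ for some $\sigma$ and some $\mu\in\fP$.}
We may assume that $\varphi\ge0$. The analytic set $\{(\omega,y)\colon0\le y\le\varphi(\omega)\}$ is the range of a continuous map $x\mapsto(\omega_x,y_x)$ on $\cN$. For closed $A\subset\cN$ and $\omega\in\oO$, let
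\[
\varphi_A(\omega):=\sup\big(\{y_x\colon x\in A,\ \omega_x=\omega\}\cup\{0\}\big).
\]
These functions are upper semianalytic, $\varphi_\cN=\varphi$ on $\Omega$, and $\varphi_{\cN_{vl}}\uparrow\varphi_{\cN_v}$ as $l\to\infty$. If $\Phi^u(\varphi_{\cN_v})>r$, then (W1) gives $k$ with $\Phi^{uk}(\varphi_{\cN_v})>r$, and continuity from below gives $l$ with $\Phi^{uk}(\varphi_{\cN_{vl}})>r$. Recursively, we obtain $\sigma,\rho\in\cN$ such that
\begin{equation}\label{eq:branch}
\Phi^{\sigma|n}(\varphi_{\cN_{\rho|n}})>r\quad\text{for all }n.
\end{equation}

Since $K_\rho$ is compact, $h:=\varphi_{K_\rho}$ is upper semicontinuous on $\oO$. Choose $f_j\in C(\oO)$ with $f_j>h$ and $f_j\downarrow h$. The open set $\{x\colon y_x<f_j(\omega_x)\}$ contains $K_\rho$. By \eqref{eq:baire}, $\varphi_{\cN_{\rho|n}}\le f_j$ for large $n$, and \eqref{eq:branch} gives $\Phi^\sigma(f_j)\ge r$.

In particular, $\Phi^\sigma$ is a real-valued continuous convex function on $C(\oO)$, so it has a subgradient $\mu_j$ at $f_j$. As $\Phi^\sigma$ is increasing and commutes with the addition of constants, $\mu_j$ is a probability measure on $\oO$. It satisfies $\mu_j[f_j]-\gamma^\sigma(\mu_j)=\Phi^\sigma(f_j)\ge r$. Let $\mu$ be a weak cluster point of $(\mu_j)$. Since $\gamma^\sigma$ is weakly lower semicontinuous, $\mu[f_k]-\gamma^\sigma(\mu)\ge r$ for every $k$, and hence $\mu[h]-\gamma^\sigma(\mu)\ge r$. By Step~1, $\mu\in\fP$. As $h\le\varphi$ on $\Omega$, the proof is complete.
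\end{proof}

\begin{remark}\label{rem:constant}
Let $\Phi$ be a convex functional with $\Phi(0)=0$ that is continuous from above. Apply the proof to the constant web over a one-point space $Z$. Then $\gamma=\gamma^\sigma$ is convex. Its sublevel sets are closed in $\fP(\oO)$ and contained in $\fP$ by Step~1, so they are compact.
\end{remark}

\subsection{The saturation of a cost function}\label{sec:saturation}
We next identify the smallest cost that represents a given functional. When $\gamma$ is the indicator function of a set, this is the saturation theorem for gambling houses \cite{DM,MS}. For the method of proof, compare \cite[Lemma~7 and Corollary~8]{Preiss}.

\begin{proposition}\label{prop:saturation}
Let $\gamma\colon\fP\to[0,\infty]$ be lower semianalytic with $\inf\gamma=0$, and set $\Phi(\varphi):=\sup_Q(Q[\varphi]-\gamma(Q))$ for $\varphi\in\USA$. Then
\begin{equation}\label{eq:hull}
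\og(P)=\sup_{\varphi\in B_b}\big(P[\varphi]-\Phi(\varphi)\big),\qquad P\in\fP.
\end{equation}
The function $\og$ is saturated and also represents $\Phi$ on $\USA$. If $\gamma$ is saturated, then $\og=\gamma$.
\end{proposition}

\begin{proof}
Fix $P$ and $N$, and let $B^N:=\{\varphi\in B_b\colon|\varphi|\le N\}$. For \eqref{eq:hull}, it suffices to prove
\begin{equation}\label{eq:minimax}
\sup_{\varphi\in B^N}\big(P[\varphi]-\Phi(\varphi)\big)=\inf_m\Big(\int\gamma\,dm+N\|P-b(m)\|\Big).
\end{equation}
The inequality $\le$ holds because $\Phi(\varphi)\ge b(m)[\varphi]-\int\gamma\,dm$. For the converse, write $\{(Q,c)\in\fP\times\R_+\colon\gamma(Q)\le c\}$ as the range of a continuous map $x\mapsto(Q_x,c_x)$ on $\cN$. For nonempty $A\subset\cN$, put
\[
H(x,\varphi):=Q_x[\varphi]-P[\varphi]-c_x,\qquad J(A):=\inf_{\varphi\in B^N}\sup_{x\in A}H(x,\varphi).
\]
The left side of \eqref{eq:minimax} equals $-J(\cN)$.

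We claim that $A_n\uparrow A$ implies $J(A_n)\uparrow J(A)$. Let $r>\sup_nJ(A_n)$, and choose $\varphi_n\in B^N$ with $H(\cdot,\varphi_n)\le r$ on $A_n$. By weak compactness in $L^2(P)$ and Mazur's lemma, there are finite convex combinations $\psi_n$ of $\varphi_n,\varphi_{n+1},\dots$ that converge $P$-a.s. They also satisfy $H(\cdot,\psi_n)\le r$ on $A_n$. Let $\psi:=\liminf_n\psi_n\in B^N$. Fatou's lemma under $Q_x$ and dominated convergence under $P$ give $H(x,\psi)\le r$ for all $x\in A$. This proves the claim.

Now let $r<J(\cN)$. By the claim, we can recursively choose $\rho\in\cN$ with $J(\cN_{\rho|n})>r$ for all $n$. For continuous $\varphi\in B^N$, the map $H(\cdot,\varphi)$ is continuous, so \eqref{eq:baire} implies $\max_{x\in K_\rho}H(x,\varphi)\ge r$. The function $(\nu,\varphi)\mapsto\int H(x,\varphi)\,\nu(dx)$ on $\fP(K_\rho)\times(B^N\cap C_b)$ is affine in each variable and continuous in $\nu$, and $\fP(K_\rho)$ is compact. By Fan's minimax theorem \cite[Theorem~2]{Fan}, there is a single $\nu$ for which the integral is at least $r$ for all $\varphi\in B^N\cap C_b$. Let $m$ be the image of $\nu$ under $x\mapsto Q_x$. Taking the infimum over $\varphi$ yields
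\[
r\le-N\|P-b(m)\|-\int c_x\,\nu(dx)\le-N\|P-b(m)\|-\int\gamma\,dm.
\]
Letting $r\uparrow J(\cN)$ proves \eqref{eq:minimax}.

The function $\og$ is lower semianalytic by \eqref{eq:saturation} and saturated by \eqref{eq:hull}. Taking $m=\delta_P$ shows that $\og\le\gamma$. Given $\varphi\in\USA$ and $P\in\fP$, choose $\psi\in B_b$ with $\psi\le\varphi$ and $P[\psi]=P[\varphi]$. Then $P[\varphi]-\og(P)\le\Phi(\psi)\le\Phi(\varphi)$. Hence $\og$ represents $\Phi$. Finally, if $\gamma$ is saturated, then \eqref{eq:jensen} and lower semicontinuity give
\[
\og(P)\ge\sup_N\inf_Q\big(\gamma(Q)+N\|P-Q\|\big)=\gamma(P).\qedhere
\]
\end{proof}

\subsection{Relation between the tower property and the cocycle property}\label{sec:tower}
Throughout this subsection, $\alpha$ is a saturated cost function, $\cE:=\cE^\alpha$, and $\tau$ is a real-valued stopping time. We abbreviate $\kappa:=\kappa_\tau$ and
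\[
\alpha_\eta:=\alpha(\tau(\eta),\eta,\cdot),\qquad\Gamma(Q):=\int\alpha_\eta(\kappa(Q,\eta))\,Q(d\eta).
\]
The integrand is lower semianalytic in $(Q,\eta)$ and $\tau$-invariant in $\eta$. In particular, $\Gamma$ is lower semianalytic.

The first identity in the next lemma is the usual measurable selection argument, as in \cite[Lemma~2.9]{Bartl} and \cite[Theorem~2.3]{NvH}. The second one is the step that replaces compactness.

\begin{lemma}\label{lem:interchange}
For every $P\in\fP$,
\begin{align}
P[\cE_\tau(\varphi)]&=\sup\{Q[\varphi]-\Gamma(Q)\colon Q=P\text{ on }\cF_\tau\},\qquad\varphi\in\USA,\label{eq:selection}\\
\Gamma(P)&=\sup_{\varphi\in B_b}\big(P[\varphi]-P[\cE_\tau(\varphi)]\big).\label{eq:interchange}
\end{align}
\end{lemma}

\begin{proof}
The set $\mathcal Q:=\{Q\colon Q=P\text{ on }\cF_\tau\}$ is Borel, as $\cF_\tau$ is countably generated. For $Q\in\mathcal Q$, the integral defining $\Gamma(Q)$ may be taken with respect to $P$.

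\emph{Step 1: Proof of \eqref{eq:selection}.} For $Q\in\mathcal Q$, integrating
\[
\cE_\tau(\varphi)(\eta)\ge\kappa(Q,\eta)[\varphi]-\alpha_\eta(\kappa(Q,\eta))
\]
gives the inequality $\ge$. Conversely, for $\varepsilon>0$ there is a universally measurable $R\colon\Omega\to\fP$ with
\begin{equation}\label{eq:epsilon}
R_\eta[\varphi]-\alpha_\eta(R_\eta)\ge\cE_\tau(\varphi)(\eta)-\varepsilon
\end{equation}
for all $\eta$. Replace $R$ by $R'\circ\pi_\tau$, where $R'$ is Borel and equals $R$ almost surely under $P\circ\pi_\tau^{-1}$. Then $R$ is $\cF_\tau$-measurable, and \eqref{eq:epsilon} still holds $P$-a.s.\ by $\tau$-invariance. By (D3), $R_\eta([\eta]_{\tau(\eta)})=1$ for $P$-a.e.\ $\eta$. Hence $Q:=P\otimes_\tau R$ lies in $\mathcal Q$, and $\kappa(Q,\cdot)=R$ holds $P$-a.s. Integrating \eqref{eq:epsilon} gives the inequality $\le$.

\smallskip
Define $\gamma_P:=\Gamma$ on $\mathcal Q$ and $\gamma_P:=\infty$ elsewhere. This function is lower semianalytic. By \eqref{eq:selection}, it represents $\varphi\mapsto P[\cE_\tau(\varphi)]$ and has infimum zero. Once we know that $\gamma_P$ is saturated, Proposition~\ref{prop:saturation}, evaluated at $P$, gives \eqref{eq:interchange}.

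\emph{Step 2: Jensen's inequality.} Let $m\in\fP(\fP)$ with $\int\gamma_P\,dm<\infty$. Then $m(\mathcal Q)=1$ and $b(m)\in\mathcal Q$. The kernel $R_\eta:=\int\kappa(Q,\eta)\,m(dQ)$ is $\cF_\tau$-measurable. Since all measures in $\mathcal Q$ agree with $P$ on $\cF_\tau$,
\[
\int_AR_\eta(B)\,P(d\eta)=\int Q(A\cap B)\,m(dQ)=b(m)(A\cap B),\qquad A\in\cF_\tau,\ B\in\cF.
\]
Thus $R=\kappa(b(m),\cdot)$ holds $P$-a.s. Apply \eqref{eq:jensen} to $\alpha_\eta$ and the image of $m$ under $\kappa(\cdot,\eta)$. Together with Fubini's theorem for the completed product measure, this gives
\[
\gamma_P(b(m))=\int\alpha_\eta(R_\eta)\,P(d\eta)\le\iint\alpha_\eta(\kappa(Q,\eta))\,m(dQ)\,P(d\eta)=\int\gamma_P\,dm.
\]

\emph{Step 3: Lower semicontinuity.} We first show that
\begin{equation}\label{eq:tv}
\int\|\kappa(Q,\eta)-\kappa(Q',\eta)\|\,P(d\eta)=\|Q-Q'\|,\qquad Q,Q'\in\mathcal Q.
\end{equation}
Let $q,q'$ be Borel densities of $Q,Q'$ with respect to $M:=(Q+Q')/2\in\mathcal Q$. Their conditional expectations under $M$ given $\cF_\tau$ equal one. By Bayes' formula, $q$ and $q'$ are therefore densities of $\kappa(Q,\eta)$ and $\kappa(Q',\eta)$ with respect to $\kappa(M,\eta)$, for $P$-a.e.\ $\eta$. So both sides of \eqref{eq:tv} equal $M[|q-q'|]$.

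Now suppose that $\|Q_n-Q\|\to0$ and $\gamma_P(Q_n)\le c<\infty$. Then $Q\in\mathcal Q$. By \eqref{eq:tv}, along a subsequence, $\|\kappa(Q_n,\eta)-\kappa(Q,\eta)\|\to0$ for $P$-a.e.\ $\eta$. Lower semicontinuity of $\alpha_\eta$ and Fatou's lemma give $\gamma_P(Q)\le c$. Hence $\gamma_P$ is saturated.
\end{proof}

\begin{proposition}\label{prop:tower}
Fix $(t,\omega)$ with $\tau\ge t$, write $\Phi:=\cE_t(\cdot)(\omega)$, and set
\[
\beta(P):=\sup\{P[\psi]-\Phi(\psi)\colon\psi\in\USA\text{ is $\tau$-invariant}\}.
\]
The following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $\Phi\circ\cE_\tau=\Phi$ on $\USA$.
\item[\textup{(ii)}] $\alpha(t,\omega,P)=\beta(P)+\Gamma(P)$ for all $P\in\fP$.
\item[\textup{(iii)}] The identity \eqref{eq:cocycle} holds for all $P\in\fP$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) $\Rightarrow$ (ii): For $\varphi\in B_b$, (i) and \eqref{eq:interchange} give
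\[
P[\varphi]-\Phi(\varphi)=\big(P[\varphi]-P[\cE_\tau(\varphi)]\big)+\big(P[\cE_\tau(\varphi)]-\Phi(\cE_\tau(\varphi))\big)\le\Gamma(P)+\beta(P).
\]
By Proposition~\ref{prop:saturation}, the supremum of the left side is $\alpha(t,\omega,P)$.

For the reverse inequality, take $\varphi\in B_b$ and a $\tau$-invariant $\psi\in\USA$. Choose $h_0\in B_b$ with $h_0\ge\cE_\tau(\varphi)$ everywhere and equality almost surely under $P\circ\pi_\tau^{-1}$. Then $h:=h_0\circ\pi_\tau$ is $\tau$-invariant, $h\ge\cE_\tau(\varphi)$, and equality holds $P$-a.s. Put $\chi:=\varphi-h+\psi\in\USA$. By (D3),
\[
\cE_\tau(\chi)=\cE_\tau(\varphi)-h+\psi\le\psi,
\]
so (i) implies $\Phi(\chi)\le\Phi(\psi)$. Therefore
\[
\alpha(t,\omega,P)\ge P[\chi]-\Phi(\chi)\ge\big(P[\varphi]-P[\cE_\tau(\varphi)]\big)+\big(P[\psi]-\Phi(\psi)\big).
\]
Taking suprema over $\varphi$ and $\psi$ and using \eqref{eq:interchange} proves (ii).

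(ii) $\Rightarrow$ (iii): If $Q=P$ on $\cF_\tau$, then $\beta(Q)=\beta(P)$. The infimum of $\Gamma(Q)$ over these $Q$ is zero, by \eqref{eq:selection} with $\varphi=0$. Hence (ii) shows that the infimum in \eqref{eq:cocycle} equals $\beta(P)$.

(iii) $\Rightarrow$ (i): By \eqref{eq:cocycle} and \eqref{eq:selection},
\begin{align*}
\Phi(\varphi)&=\sup\{Q[\varphi]-\Gamma(Q)-\alpha(t,\omega,P)\colon P,Q\in\fP,\ P=Q\text{ on }\cF_\tau\}\\
&=\sup_P\big(P[\cE_\tau(\varphi)]-\alpha(t,\omega,P)\big)=\Phi(\cE_\tau(\varphi)).\qedhere
\end{align*}
\end{proof}

\subsection{Relation to convex semigroups}
A \emph{homogeneous Souslin semigroup} is a family of maps $S_t\colon\USA\to\USA$, $t\ge0$, with
\[
S_{t+s}=S_tS_s,\qquad S_t(\varphi)=S_0(\varphi\circ\theta_t),
\]
such that $S_0$ satisfies (C1)--(C4) at time zero and $(S_0(\cdot)(\omega))_{\omega\in\Omega}$ has a web. The next statement extends the correspondence in \cite[Section~2.4]{CK}, from which we take the algebraic part of the proof.

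\begin{corollary}\label{cor:semigroup}
The formulas $S_t(\varphi)=\cE_0(\varphi\circ\theta_t)$ and $\cE_t(\varphi)=S_0(\varphi\circ\theta_{-t})\circ\theta_t$ define mutually inverse bijections between homogeneous Souslin convex expectations and homogeneous Souslin semigroups.
\end{corollary}

\begin{proof}
Given $\cE$, restrict its web to $t=0$. The semigroup law follows from
\[
S_tS_s(\varphi)=\cE_0(\cE_t(\varphi\circ\theta_{t+s}))=S_{t+s}(\varphi).
\]
Given $S$, Proposition~\ref{prop:web} provides a lower semianalytic $\gamma_0$ on $\Omega\times\fP$ that represents $S_0$. Then $\gamma_0(\theta_t\omega,P\circ\theta_t^{-1})$ is lower semianalytic in $(t,\omega,P)$ and represents $\cE$. Thus $\cE(\varphi)$ is jointly upper semianalytic, and (C6) holds by the same proposition. Properties (C1)--(C4) follow from those of $S_0$ and the identity $\theta_t\circ\pi_t=\pi_0\circ\theta_t$. For $t<s$,
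\[
\cE_t(\cE_s(\varphi))=\big(S_{s-t}S_0(\varphi\circ\theta_{-s})\big)\circ\theta_t=S_{s-t}(\varphi\circ\theta_{-s})\circ\theta_t=\cE_t(\varphi).
\]
Both objects are determined by $\cE_0=S_0$, so the constructions are mutually inverse.
\end{proof}

\section{The sublinear case}\label{sec:sublinear}

A convex expectation is \emph{sublinear} if $\cE_t(a\varphi)=a\cE_t(\varphi)$ for all $a\ge0$. Its penalty function is then described by a family of sets.

\begin{definition}
An \emph{analytic family} is a set-valued map $\cU\colon\R\times\Omega\twoheadrightarrow\fP$ with analytic graph and nonempty values such that $\cU(t,\omega)=\cU(t,\pi_t\omega)$ and $P([\omega]_t)=1$ for $P\in\cU(t,\omega)$. It is a \emph{Souslin representation map} if, for all $t<s$ and $\omega$:
\begin{enumerate}
\item[(R1)] $\cU(t,\omega)$ is closed in total variation and contains $b(m)$ whenever $m(\cU(t,\omega))=1$.
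\item[(R2)] If $P\in\cU(t,\omega)$, then $P$-a.s.\ $\kappa_s(P,X)\in\cU(s,X)$.
\item[(R3)] If $P\in\cU(t,\omega)$ and $R$ is an $\cF_s$-measurable kernel with $R\in\cU(s,X)$ $P$-a.s., then $P\otimes_sR\in\cU(t,\omega)$.
\end{enumerate}
The \emph{upper expectation} of $\cU$ is $\cE^\cU_t(\varphi)(\omega):=\sup_{P\in\cU(t,\omega)}P[\varphi]$.
\end{definition}

Conditions (R2) and (R3) are stability under conditioning and pasting. They are known to imply the tower property \cite{ET,NvH}. The following theorem shows that they are also necessary, once the family has been saturated.

\begin{theorem}\label{thm:sublinear}
The map $\cU\mapsto\cE^\cU$ is a bijection from the Souslin representation maps onto the sublinear Souslin convex expectations. For an arbitrary analytic family $\cV$, the following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $\cE^\cV$ has the tower property \textup{(C5)}.
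\item[\textup{(ii)}] The family $\overline\cV(t,\omega):=\operatorname{cl}_{\|\cdot\|}\{b(m)\colon m\in\fP(\fP),\ m(\cV(t,\omega))=1\}$ satisfies \textup{(R2)} and \textup{(R3)}.
\end{enumerate}
In this case, $\overline\cV$ is the Souslin representation map of $\cE^\cV$.
\end{theorem}

\begin{proof}
Let $\iota_\cU$ be zero on the graph of $\cU$ and infinite elsewhere. The functions $\iota_\cU$ of analytic families are exactly the cost functions with values in $\{0,\infty\}$, and $\iota_\cU$ is saturated if and only if (R1) holds.

For $\iota_\cU$, the identity \eqref{eq:cocycle} at $\tau=s$ says that $P\in\cU(t,\omega)$ if and only if
\begin{equation}\label{eq:sets}
\text{some $Q\in\cU(t,\omega)$ equals $P$ on $\cF_s$, \ and \ $\kappa_s(P,X)\in\cU(s,X)$ $P$-a.s.}
\end{equation}
The ``only if'' part is (R2). The ``if'' part is equivalent to (R3). Indeed, \eqref{eq:sets} gives $P=Q\otimes_s\kappa_s(P,\cdot)$, and every pasted measure in (R3) satisfies \eqref{eq:sets}. By \eqref{eq:conjugate} and scaling, the penalty function of a sublinear expectation takes values in $\{0,\infty\}$. The first claim now follows from Theorem~\ref{thm:main}.

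By \eqref{eq:saturation}, the saturation of $\iota_\cV$ is $\iota_{\overline\cV}$. Hence $\overline\cV$ is an analytic family, and Proposition~\ref{prop:saturation} shows that it satisfies (R1) and has the same upper expectation as $\cV$. The equivalence of (i) and (ii) follows from Proposition~\ref{prop:tower}.
\end{proof}

\subsection{Volatility uncertainty with measurable costs}
We return to the example from the introduction and identify its penalty function, allowing also a running cost. Let $\Omega=C(\R;\R^d)$. Let $\cM(t,\omega)$ consist of all $P$ with $P([\omega]_t)=1$ under which $(X_s)_{s\ge t}$ is a local martingale with absolutely continuous quadratic variation. Apply \cite[Theorem~4.3]{NvH}, with no constraint on the volatility, to the increments after time $t$. It shows that $\cM$ is an analytic family with (R2) and (R3).

Karandikar's construction \cite{Karandikar} provides a Borel version of the quadratic variation that is valid under all continuous semimartingale laws. Let $\hat a_s(\omega)$ be the limit of $n$ times this quadratic variation of $\omega|_{[s-1/n,s]}$, if the limit exists in the set $\mathbb S^d_+$ of positive semidefinite matrices, and zero otherwise. Then $\hat a$ is Borel and $\hat a_s$ is $s$-invariant. Under each $P\in\cM(t,\omega)$, it is a density of the quadratic variation after time $t$.

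\begin{proposition}\label{prop:volatility}
Let $\ell\colon\R\times\Omega\times\mathbb S^d_+\to[0,\infty]$ be Borel, with $\ell(s,\omega,a)=\ell(s,\pi_s\omega,a)$ and $\ell(\cdot,\cdot,a_0)\equiv0$ for some $a_0$. Put $I_{t,s}:=\int_t^s\ell(r,X,\hat a_r)\,dr$. Then
\[
\alpha(t,\omega,P):=\begin{cases}P[I_{t,\infty}],&P\in\cM(t,\omega),\\ \infty,&\text{otherwise,}\end{cases}
\]
is a Souslin penalty function.
\end{proposition}

\begin{proof}
Properties (D1) and (D3) are inherited from $\cM$, and Brownian motion with covariance $a_0$ gives (D2).

The set $\cM(t,\omega)$ is described by equations $P[\psi]=0$ with $\psi\in B_b$. These express that $P([\omega]_t)=1$, that $X-X_t$ stopped on leaving the ball of radius $n$ is a martingale after time $t$ for each $n$, and that the pathwise quadratic variation is a.s.\ absolutely continuous. Hence $\cM$ satisfies (R1). Since $P[I_{t,\infty}]=\sup_nP[I_{t,\infty}\wedge n]$, property (D4) follows.

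Consider \eqref{eq:cocycle} at $\tau=s$ and the two conditions in \eqref{eq:sets} for $\cM$. If the first one holds, the infimum in \eqref{eq:cocycle} equals $P[I_{t,s}]$, because one can paste Brownian motion with covariance $a_0$ at time $s$. Otherwise the infimum is infinite. If the second condition holds, the last term in \eqref{eq:cocycle} equals $P[I_{s,\infty}]$, and otherwise it is infinite. By (R2) and (R3), both conditions hold exactly when $P\in\cM(t,\omega)$. This proves (D5).
\end{proof}

No convexity, continuity or growth of $\ell$ is needed. If $\ell$ is zero on a nonempty Borel set $\Theta\subset\mathbb S^d_+$ and infinite elsewhere, we see that the local martingale laws with volatility in $\Theta$ form a Souslin representation map. In particular, the theorem covers all three examples from the introduction and recovers each of the three families of laws from its expectation.

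\section{A counterexample to pointwise characterizations}\label{sec:counter}

One might hope to replace (C6) by a condition on the individual functionals $\cE_t(\cdot)(\omega)$, for instance that each of them has a representation by countably additive measures. This is impossible.

\begin{theorem}\label{thm:counter}
On $\Omega=C(\R;\R)$, there is a sublinear map $\cE$ from $\USA$ to the bounded upper semianalytic functions on $\R\times\Omega$ with the following properties.
\begin{enumerate}
\item[\textup{(i)}] $\cE$ satisfies \textup{(C1)--(C5)}, and $\cE_t(\varphi)$ is Borel for $\varphi\in C_b$.
\item[\textup{(ii)}] For every $(t_0,\omega_0)$, there is a sublinear Souslin convex expectation $\widehat\cE$ with $\widehat\cE_{t_0}(\cdot)(\omega_0)=\cE_{t_0}(\cdot)(\omega_0)$.
\item[\textup{(iii)}] $\cE$ is not the value function of any cost function.
\end{enumerate}
\end{theorem}

\begin{proof}
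Identify $C:=\{0,1\}^\N$ with the Cantor set in $\R$, and let $\lambda$ be the fair coin measure on $C$. For $n,k\in\N$ and $f\in\cN$, put
\[
C_{n,k}:=\{x\in C\colon x_i=0\text{ for }n+k<i\le2n+k+1\},\qquad A_f:=\bigcup_nC_{n,f(n)}.
\]
Then $\lambda(C_{n,k})=2^{-n-1}$, so $\lambda(A_f)\le1/2$. By independence, $A_f$ meets every cylinder in a set of positive measure. Fix a closed set $F\subset\R\times\cN$ whose projection $D\subset\R$ is not Borel. For $z\in D$, let $f_z$ be the lexicographically least element of the closed section $F_z$. Define
\begin{equation}\label{eq:Az}
A(z):=A_{f_z}\quad\text{for }z\in D,\qquad A(z):=C\quad\text{for }z\notin D.
\end{equation}

We consider paths that rest until time zero and then move with constant velocity. Set
\begin{align*}
\omega^{t,x}(r)&:=\omega(r\wedge t)+x\,r^+,&&t\le0,\ x\in C,\\
\omega^t(r)&:=\omega(r\wedge t)+\frac{\omega(t)-\omega(0)}t\,(r-t)^+,&&t>0,
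\end{align*}
and define, with the essential supremum taken under $\lambda$,
\[
\cE_t(\varphi)(\omega):=\begin{cases}\operatorname*{ess\,sup}_{x\in A(\omega(t))}\varphi(\omega^{t,x}),&t\le0,\\[1mm]\varphi(\omega^t),&t>0.\end{cases}
\]
Lemma~\ref{lem:analytic}, applied to the sets $\{(t,\omega,x)\colon t\le0,\ \varphi(\omega^{t,x})>c\}$, shows that $\cE(\varphi)$ is jointly upper semianalytic.

(i): Sublinearity and (C1)--(C4) are immediate. The tower property follows from the identities
\begin{align*}
\omega^{t,x}(s)=\omega(t)\ \text{ and }\ (\omega^{t,x})^{s,y}&=\omega^{t,y}&&\text{for }t<s\le0,\\
(\omega^{t,x})^s&=\omega^{t,x}&&\text{for }t\le0<s,\\
(\omega^t)^s&=\omega^t&&\text{for }0<t<s.
\end{align*}
For $\varphi\in C_b$, the essential supremum equals $\max_{x\in C}\varphi(\omega^{t,x})$. Hence $\cE_t(\varphi)$ is continuous.

(ii): Repeat the construction with every $A(z)$ replaced by the fixed set $A:=A(\omega_0(t_0))$. The resulting map $\widehat\cE$ is time consistent. For $t\le0$, it is the upper expectation of the laws of $\omega^{t,x}$, where $x$ has a distribution $\mu\ll\lambda|_A$. These $\mu$ form an analytic set, being a continuous image of the closed set of probability densities in $L^1(\lambda|_A)$. So $\widehat\cE$ is the upper expectation of an analytic family, and Theorem~\ref{thm:main} applies.

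(iii): Suppose that $\cE$ is a value function. Then $\alpha$ from \eqref{eq:conjugate} is lower semianalytic. Let $\omega_z$ be the constant path with value $z$, and let $P_z$ be the law of $\omega_z^{0,x}$ for $x\sim\lambda$. Both depend continuously on $z$. If $z\notin D$, then $\alpha(0,\omega_z,P_z)=0$. If $z\in D$, the function $\varphi:=\1_{\{X_1-X_0\notin A(z)\}}$ satisfies $\cE_0(\varphi)(\omega_z)=0$ and $P_z[\varphi]\ge1/2$, so $\alpha(0,\omega_z,P_z)>0$. Thus
\[
\R\setminus D=\{z\colon\alpha(0,\omega_z,P_z)\le0\}
\]
is analytic. As $D$ is analytic too, it is Borel by Souslin's theorem. This is a contradiction.
\end{proof}

\begin{remark}
The same paths show that both parts of saturation are needed. For a nonempty analytic $H\subset\fP(C)$, let $\cU_H(t,\omega)$ consist of the laws of $\omega^{t,x}$ with $x\sim\mu\in H$ if $t\le0$, and of $\delta_{\omega^t}$ if $t>0$. This analytic family satisfies (R2) and (R3).

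The purely atomic measures form a convex set that is closed in total variation, and they give the same expectation as $\fP(C)$. So uniqueness fails if Jensen's inequality is weakened to convexity. An open segment between two Dirac measures contains the barycenter of every measure it carries, and it gives the same expectation as its closure. So uniqueness also fails without lower semicontinuity.

Finally, use $H=\fP(C)$ for $t<0$ and only Dirac measures at $t=0$. The upper expectation is time consistent, but (R2) fails. Hence $\overline\cV$ cannot be replaced by $\cV$ in Theorem~\ref{thm:sublinear}(ii).
\end{remark}

\section{Connection to related concepts}\label{sec:related}

Compactness serves three purposes in \cite{Bartl,CK}. It produces representing measures, it makes the penalty function unique and measurable, and it enters the proof of the cocycle property. Propositions~\ref{prop:web}, \ref{prop:saturation} and~\ref{prop:tower} take over these tasks in turn. Although the definition of a web refers to continuous functions, Theorem~\ref{thm:main}(ii) shows that the resulting class depends only on the filtered measurable space and not on its topology.

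For functionals on $C_b$ alone, representations by countably additive measures without continuity from above are known \cite{Delbaen2,Nendel}. They do not determine the values on Borel functions, as the introductory example shows. Those values matter for the tower property, since $\cE_s(\varphi)$ need not be continuous. The same example shows a limit of the present extension: the determination by finite-dimensional distributions, proved in \cite{CK} for the compact case, does not carry over. The unique dual object is the saturated penalty function, and all Borel functions enter its definition in \eqref{eq:conjugate}.

Total variation also links the result to the dominated theory \cite{BN,Delbaen,FP}. There, minimal penalty functions are convex and lower semicontinuous in $L^1$, and the $L^1$ distance of densities is the total variation distance. Saturation is the counterpart of these two properties when there is no reference measure. Jensen's inequality has to be stated separately, because a mixture of uncountably many mutually singular laws need not be a total variation limit of finite mixtures.

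\appendix

\section{On the measurability of the essential supremum}

We use the notation from the proof of Theorem~\ref{thm:counter}.

\begin{lemma}\label{lem:analytic}
Let $Y$ be Polish, $\zeta\colon Y\to\R$ Borel and $B\subset Y\times C$ analytic. With $A(z)$ as in \eqref{eq:Az}, the set $\{y\colon\lambda(B_y\cap A(\zeta(y)))>0\}$ is analytic.
\end{lemma}

\begin{proof}
Spaces of compact sets carry the Vietoris topology. Let $\mathcal K_+$ be the Borel set of all compact $K\subset C$ with $\lambda(K)>0$. We first show that
\[
T:=\{(z,K)\in\R\times\mathcal K_+\colon\lambda(K\cap A(z))>0\}
\]
is analytic. For $K\in\mathcal K_+$, let
\[
L(K):=\{g\in\cN\colon\lambda(K\cap A_g)=0\}=\prod_n\{k\colon\lambda(K\cap C_{n,k})=0\}.
\]
Approximating $K$ in measure by finite unions of cylinders gives $\lambda(K\cap C_{n,k})\to2^{-n-1}\lambda(K)>0$ as $k\to\infty$. So every factor is finite, and $L(K)$ is compact, possibly empty. The relation $g\in L(K)$ is Borel.

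A Borel set with compact sections has a Borel projection, by the Arsenin--Kunugui theorem \cite[Theorem~18.18]{Kechris}. Hence the sets
\begin{align*}
W_0&:=\{(z,K)\in\R\times\mathcal K_+\colon F_z\cap L(K)\ne\varnothing\},\\
W&:=\{(z,K,f)\in\R\times\mathcal K_+\times\cN\colon g\le_{\mathrm{lex}}f\text{ for some }g\in F_z\cap L(K)\}
\end{align*}
are Borel. For $K\in\mathcal K_+$, we claim that
\[
(z,K)\in T\iff(z,K)\notin W_0\ \text{ or }\ (z,K,f)\notin W\text{ for some }f\in F_z.
\]
If $z\notin D$, both sides hold. If $z\in D$, the left side means that $f_z\notin L(K)$, and in that case $(z,K,f_z)\notin W$. If instead $f_z\in L(K)$, then $(z,K)\in W_0$ and $(z,K,f)\in W$ for every $f\in F_z$. This proves the claim, so $T$ is analytic.

Now write $B$ as the projection of a closed set $G\subset Y\times C\times\cN$, and let $p\colon C\times\cN\to C$ be the projection. We have $\lambda(B_y\cap A(\zeta(y)))>0$ if and only if there is a compact $H\subset G_y$ with $(\zeta(y),p(H))\in T$. For the nontrivial direction, take a universally measurable selector of $G_y$ over $B_y$. By Lusin's theorem, its restriction to some compact subset of $B_y\cap A(\zeta(y))$ of positive measure is continuous. Let $H$ be the graph of this restriction.

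The relation $H\subset G_y$ is closed in $(y,H)$, and $H\mapsto p(H)$ is continuous. The set in the lemma is therefore the projection of an analytic set.
\end{proof}

\end{document}
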